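\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\begin{document}
\title{Convex Regularizers for Every Algebraic Signal Model}
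\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex regularization recovers sparse vectors and low-rank matrices from far fewer measurements than their ambient dimension. For many other low-dimensional models, such as tensor networks and the ranges of generative networks, comparable guarantees rely on nonconvex decoders, and the natural convex relaxations of tensor models are known to fail. It has been unclear whether convexity itself is the obstacle. We show that, up to a polynomial, it is not an obstacle for any algebraic model. For every polynomial map of degree $d$ in $k$ parameters, there is one convex regularizer that exactly and stably recovers each signal in the closure of its range from $O(k^4\log(2k)+k^3\log d)$ Gaussian measurements. The bound holds at singular and degenerate signals, and it does not depend on the ambient dimension, the coefficients of the map, or any condition number. Some such models require $\Omega(k\log d)$ measurements under every convex regularizer. The main step is geometric: we construct a convex function with a kink of unit size along a prescribed algebraic set, whose Lipschitz constant is bounded in terms of dimensions and degrees alone. Optimal transport then yields a regularizer whose sample complexity is logarithmic in this constant. The same estimates show that every Lipschitz semialgebraic function is a difference of convex functions.
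\end{abstract}

\section{Introduction}

A basic task in statistical inference is to recover a signal $x\in\R^n$ from measurements $y=Ax+e\in\R^m$ with $m\ll n$, knowing only that $x$ belongs to a model set $\Sigma$. The standard approach is to choose a convex regularizer $f$ adapted to $\Sigma$ and solve
\begin{equation}\label{eq:program}
\min_{z\in\R^n} f(z)\quad\text{subject to}\quad |Az-y|\le\eta,
\end{equation}
where $\eta$ bounds the norm of the noise $e$. When $A$ is Gaussian, the number of measurements needed by a given $f$ is governed by the size of its descent cones \cite{CRPW,ALMT}. For the $\ell_1$-norm and the nuclear norm, this number is close to the number of parameters of a sparse vector or a low-rank matrix.

Many models used in machine learning are instead specified by a parameterization. A tensor of low rank is a polynomial function of its factors, and the output of a generative network is often a piecewise polynomial function of a latent vector. A decoder that searches over $\Sigma$ directly needs few measurements for such models \cite{BW,Bora,ZK}. Convex methods have been much less successful. For example, the sum of nuclear norms needs a number of measurements exponential in the order of a tensor, and similar failures occur whenever one combines norms that promote separate structures \cite{Mu,Oymak,KSJ}.

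These negative results concern particular regularizers, and they leave a more basic question open. Does every model with few parameters admit \emph{some} convex regularizer that recovers its signals from few measurements? If so, can the regularizer handle the places where the model is sharply curved, crosses itself, or loses dimension? Such places are present even in the simplest examples. The sets of sparse vectors and of low-rank matrices are both singular, and the set of tensors of a given rank need not be closed.

In this work, we answer both questions affirmatively for all algebraic models. The number of measurements is polynomial in the number of parameters and logarithmic in the degree.

\subsection{Our contributions}

We measure the quality of a convex regularizer $f$ at a signal $x$ by
\[
\Wc(f,x):=\E\,\dist^2\big(g,\partial f(x)\big),\qquad g\sim\mathcal N(0,I_n).
\]
This standard quantity bounds both the number of measurements needed by \eqref{eq:program} and the risk of proximal denoising \cite{CRPW,ALMT,OH}. We prove the following.

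\begin{enumerate}
\item If $\Sigma$ is the closure of the range of a polynomial map of degree $d$ in $k$ parameters, then some convex $f$ has $\Wc(f,x)=O(k^4\log(2k)+k^3\log d)$ at \emph{every} $x\in\Sigma$. The result extends to piecewise polynomial maps and to arbitrary algebraic varieties. We also give a lower bound of order $k\log d$. For fixed $k$, the worst-case sample complexity of convex regularization is therefore $\Theta(\log d)$.
\item We show that there is a convex function whose subdifferential contains a unit ball of the normal space at every regular point of $\Sigma$. Its Lipschitz constant is bounded independently of the curvature of $\Sigma$.
\item We show that every Lipschitz semialgebraic function on $\R^k$ is a difference of two Lipschitz convex functions.
\end{enumerate}

Section \ref{sec:main} states the recovery guarantees, reduces them to a volume estimate, and gives examples. Section \ref{sec:kinks} presents the geometric results. Section \ref{sec:discussion} describes what remains open. Complete proofs are in Appendix \ref{app:proofs}.

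\subsection{Related work}

The closest work in its aims is that of Traonmilin, Gribonval and Vaiter \cite{TGV}, who ask for the best convex regularizer of a given low-dimensional model. They reduce the search to atomic norms with atoms in the model, and they prove that the $\ell_1$-norm and the nuclear norm are optimal for criteria based on restricted isometry. Their results do not bound the performance of the best regularizer for a general model. Guarantees for convex recovery have otherwise been established for particular families, including the atomic sets of \cite{CRPW}, sums of a few subspaces from a known list \cite{RRN}, and sparse matrices of rank one \cite{MRD}. For a general polynomial map, the best previous bound that we know is the dimension of the linear span of its range, which can be as large as $\binom{k+d}{k}$. Covering numbers give much better bounds for nonconvex decoders \cite{BW,Bora,ZK}, but Remark \ref{rem:metric} shows that stable nonconvex recovery does not imply convex recovery.

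Differences of convex (DC) functions were studied by Hartman \cite{Hartman}. They appear in complexity bounds for nonsmooth optimization \cite{KL} and as a class of learned regularizers \cite{ZL}. Polynomials and continuous piecewise linear functions are well known to be DC. To our knowledge, this was not known for general Lipschitz semialgebraic functions. Zaj\'i\v{c}ek \cite{Zajicek} showed that the kinks of a convex function lie on countably many DC hypersurfaces, which explains why the two geometric questions are linked.

We borrow several techniques. The cells in Section \ref{sec:transport} are those of semi-discrete optimal transport \cite{Brenier,AHA}. Lemma \ref{lem:transversal} is a quantitative statement in the spirit of the regular projection theorems of Mostowski \cite{Mostowski} and Parusi\'nski \cite{Parusinski}, whose work also uses induction over the critical sets of projections. The partial Legendre transform and infimal convolution are classical tools of convex analysis.

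\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $P_T$ for the orthogonal projection onto a subspace $T$. The standard Gaussian measure is $\gamma$, and $\Hc^j$ is $j$-dimensional Hausdorff measure. The Hessian of $h$, viewed as a quadratic form, is $\nabla^2h(\xi,\xi)$, and $\partial_\xi$ is the derivative along $\xi$. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities, and a function is semialgebraic if its graph is. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, unless stated otherwise.

\section{Convex Regularization of Algebraic Models}\label{sec:main}

Let $k,d,n,M$ be positive integers and let $\Phi_1,\dots,\Phi_M:\R^k\to\R^n$ be polynomial maps of degree at most $d$. We consider the model
\begin{equation}\label{eq:model}
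\Sigma:=\overline{\Phi_1(\R^k)\cup\dots\cup\Phi_M(\R^k)}.
\end{equation}
We make no assumption on the coefficients, rank or injectivity of these maps. Constraints on the parameters only shrink $\Sigma$, so they are covered as well.

\subsection{Existence of regularizers}

\begin{theorem}\label{thm:main}
For every model \eqref{eq:model}, there is a Lipschitz convex function $f:\R^n\to\R$ with
\[
\sup_{x\in\Sigma}\Wc(f,x)\le m_0:=C\big(k^4\log(2k)+k^3\log d+k\log n+\log M\big).
\]
If $M=1$, the term $k\log n$ can be omitted. If $\Sigma$ is closed under multiplication by real scalars, $f$ can be taken to be a norm.
\end{theorem}

The regularizer depends only on the model, and not on the signal or the measurement matrix. Standard arguments turn Theorem \ref{thm:main} into statistical guarantees.

\begin{corollary}\label{cor:recovery}
Let $f$ and $m_0$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
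\item[(i)] Fix $x\in\Sigma$, and let $A\in\R^{m\times n}$ have independent $\mathcal N(0,1)$ entries, with $m\ge16(m_0+1)$. With probability at least $1-e^{-m/50}$, for all $\eta\ge0$ and all $y$ with $|y-Ax|\le\eta$, every solution $\hat x$ of \eqref{eq:program} satisfies $|\hat x-x|\le4\eta/\sqrt m$. On the same event, $x$ is the unique solution when $\eta=0$.
\item[(ii)] For any $x\in\R^n$ and $\sigma>0$, the minimizer $\hat x$ of $\frac12|x+\sigma g-z|^2+\sigma f(z)$ satisfies
\[
\E|\hat x-x|^2\le\dist^2(x,\Sigma)+\sigma^2m_0 .
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Correlated measurements]
If the rows of $A$ have a known covariance $\Gamma\succ0$, one can apply Theorem \ref{thm:main} to the maps $\Gamma^{1/2}\Phi_i$. Exact recovery then holds with the same number of measurements, however ill-conditioned $\Gamma$ is.
\end{remark}

By a dimension count, $k+1$ noiseless Gaussian measurements almost surely distinguish a given $x\in\Sigma$ from all other points of $\Sigma$, whatever the degree. For convex regularizers, the dependence on the degree cannot be removed.

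\begin{proposition}\label{prop:lower}
Let $n=k\lfloor\log_2(d+1)\rfloor$. There is a polynomial map $\Phi:\R^k\to\R^n$ of degree at most $d$ with the following property. For every convex $f:\R^n\to\R$, there is $x\in\Phi(\R^k)$ such that, for all $m\le n/2$, the probability that $x$ is the unique solution of \eqref{eq:program} with $\eta=0$ and $y=Ax$ is at most $1/2$.
\end{proposition}

\begin{remark}[Metric complexity is not enough]\label{rem:metric}
The proof of Proposition \ref{prop:lower} uses only that the model contains the vertices of a box. If the box has side lengths $4^{-1},\dots,4^{-n}$, each normalized difference of two vertices has $\ell_1$-norm at most $4/3$. These differences then have Gaussian width $O(\sqrt{\log n})$, so $O(\log n)$ measurements suffice for stable nonconvex recovery of all vertices. Every convex regularizer still needs more than $n/2$.
\end{remark}

\subsection{Construction via optimal transport}\label{sec:transport}

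Fix a finite set $X\subseteq\Sigma$ and a candidate value $\phi(x)$ for the regularizer at each $x\in X$. The possible subgradients at $x$ form the cell
\[
\Omega_x:=\{u\in\R^n:\ip{u}{y-x}\le\phi(y)-\phi(x)\ \text{for all}\ y\in X\}.
\]
These cells tile $\R^n$, so they become small as $X$ grows. The following estimate shows that their smallness is accounted for by the $k$ directions tangent to the model. We write $\Omega_x':=\{u\in\Omega_x:|u|\le4\sqrt n\}$.

\begin{proposition}\label{prop:shadow}
Let $\Phi:\R^k\to\R^n$ be a polynomial immersion of degree at most $d$. Let $X\subseteq\Phi(\R^k)$ be finite, and for $x\in X$ let $T_x$ be the range of $D\Phi$ at some preimage of $x$. Then, for every $\phi:X\to\R$,
\[
\sum_{x\in X}\vol_k\big(P_{T_x}\Omega_x'\big)\le\Upsilon:=\exp\Big(C\big(k^4\log(2k)+k^3\log d+k\log n\big)\Big).
\]
\end{proposition}

\begin{proof}[Proof Sketch of Theorem \ref{thm:main}]
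The bound $\Upsilon$ does not depend on conditioning, so a limiting argument lets us assume that the $\Phi_i$ are immersions. Since $\Wc(f,x)$ is convex in $f$, the minimax theorem reduces the problem to bounding its average under a finitely supported prior $\mu$. Choose $\phi$ so that $\gamma(\Omega_x)=\mu(x)$. By Proposition \ref{prop:shadow}, most cells have a slice normal to $T_x$ with Gaussian measure at least $1/(2nM\Upsilon)$. The mean squared distance from a Gaussian vector to this slice is $O(k+\log(nM\Upsilon))$. The full proof is in Section \ref{app:main}.
\end{proof}

\subsection{Examples}

\begin{ex}[Tensors and tensor networks]
Tensors of order $p$, side length $q$ and CP rank at most $r$ form the range of a map with $k=pqr$ and $d=p$. Theorem \ref{thm:main} gives a norm that recovers each of them, and each tensor of border rank at most $r$, from $O((pqr)^4\log(2pqr))$ measurements. This is polynomial in the order, whereas the guarantee for the square norm of \cite{Mu} grows like $q^{\lceil p/2\rceil}$. Likewise, any tensor network whose cores have $k$ entries in total admits a norm that needs $O(k^4\log(2k))$ measurements, whether or not the network has cycles.
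\end{ex}

\begin{ex}[Generative networks]
Consider a network with $k$ inputs, depth $\ell$ and width at most $W$, whose activation is a fixed piecewise polynomial. By fact (F3) below, applied layer by layer, its range is covered by $M$ polynomial maps with $\log d=O(\ell)$ and $\log M=O(k\ell(\ell+\log W))$. For all values of the weights, we obtain $m_0=O(k^4\log(2k)+k^3\ell+k\ell^2+k\ell\log W)$.
\end{ex}

\begin{ex}[Algebraic varieties]
Let $Y\subseteq\mathbb C^n$ be an irreducible variety of dimension $k\ge1$ and degree $D$. On a dense subset of $Y$, the coordinates are rational functions of $k+1$ linear forms, with a common denominator and with degrees at most $D$. This is the Kronecker parameterization \cite{GLS}. Treat the reciprocal of the denominator as one more variable and take real parts. Then $Y\cap\R^n$ lies in a model \eqref{eq:model} with $2k+4$ parameters and degree $D+1$, so $m_0=O(k^4\log(2k)+k^3\log D)$. Every semialgebraic set of dimension $k$ lies in a finite union of varieties of dimension at most $k$, so Theorem \ref{thm:main} applies to it too.
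\end{ex}

\section{Convex functions with prescribed kinks}\label{sec:kinks}

When $\Phi$ is affine, Proposition \ref{prop:shadow} is immediate, because the projected cells lie in one ball of one subspace and have disjoint interiors. When the tangent spaces vary, the projections can overlap. We separate them by adding to $\phi$ a convex function that absorbs the normal components.

\begin{theorem}\label{thm:kinks}
Let $\Phi:\R^k\to\R^r$ be a polynomial map of degree at most $d$. There is a convex $L$-Lipschitz function $\psi:\R^r\to\R$, with
\[
\log L\le C\big(k^3\log(2k)+k^2\log d+k\log r\big),
\]
such that, whenever $D\Phi(w)$ has rank $k$, the set $\partial\psi(\Phi(w))$ contains a translate of the unit ball of $(\operatorname{range}D\Phi(w))^\perp$.
\end{theorem}

\subsection{A pair of dual inequalities}

We prove Theorem \ref{thm:kinks} by induction on the dimension. This requires a class of sets that is stable under taking regular level sets.

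\begin{definition}
Let $0\le j\le N$ and $\Delta\ge2$. A $j$-dimensional \emph{patch} of degree $\Delta$ is the set $V$ of points of $\R^N$ at which given polynomials $P_1,\dots,P_{N-j}$ of degree at most $\Delta$ vanish and have linearly independent gradients. We write $\Sc_N(j,\Delta)$ for the class of sets $F(V)\subseteq\R^{j+1}$, where $V$ is such a patch and $F:\R^N\to\R^{j+1}$ is polynomial of degree at most $\Delta$.
\end{definition}

It is convenient to test second derivatives rather than construct $\psi$ directly.

\begin{definition}
A \emph{test family} on $\R^e$ is a finite list $\ba=((a_i,\xi_i))_i$, where each $a_i\ge0$ is smooth with compact support and $\xi_i\in\R^e$. Its \emph{cost} is
\[
\|\ba\|:=\sup\Big\{\sum_i\int\psi\,\partial_{\xi_i}^2a_i\ :\ \psi\ \text{is $1$-Lipschitz}\Big\}.
\]
\end{definition}

Let $S\subseteq\R^{j+1}$ be semialgebraic of dimension at most $j$. It has a unit normal $\nu$, defined up to sign, at $\Hc^j$-almost every point. A \emph{sheet} of $S$ at $t\in\R^j$ is a germ at $t$ of an analytic function whose graph lies in $S$. For test families on $\R^{j+1}$ and on $\R^j$, respectively, we define the \emph{kink} and \emph{curvature} functionals
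\begin{align*}
\Kc(S;\ba)&:=\sum_i\int_S a_i\,\ip{\nu}{\xi_i}^2\,\mathrm d\Hc^j,\\
\Cc(S;\ba)&:=\sum_i\int_{\R^j}a_i(t)\sum_{\substack{h\ \text{sheet of $S$ at $t$}\\|\nabla h(t)|\le1}}\big|\nabla^2h(t)(\xi_i,\xi_i)\big|\,\mathrm dt .
\end{align*}
For $j=0$ we set $\Cc=0$.

\begin{theorem}\label{thm:dual}
Every $S\in\Sc_N(j,\Delta)$ satisfies $\Kc(S;\ba)\le L\|\ba\|$ and $\Cc(S;\ba)\le L\|\ba\|$ for all test families on the respective spaces, where
\[
\log L\le CN^2\big(N\log(2N)+\log\Delta\big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The two inequalities are proved together. For $\Cc$, we split the Hessian of a sheet $h$ into a rank-one part and a Schur complement with respect to a direction $v$. By the coarea formula, the first part is controlled by kinks along the level sets of $\partial_vh$. As one moves along $v$, the second part changes by the curvature of these level sets. Both are quantities of lower dimension.

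For $\Kc$, the natural test function $(t,s)\mapsto\max(s,h(t))$ cannot be used, because sheets end. We subtract $\max(s,\bar h(t))$, where $\bar h\ge h$ agrees with $h$ on the boundary. Taking $\bar h$ to be an infimal convolution with a weighted $\ell_1$-norm places its graph in a union of cylinders over sets of lower dimension, and gives its own kinks a favorable sign. Neither step introduces new variables, which keeps $\log L$ polynomial in $N$. The full proof is in Section \ref{app:kinks}.
\end{proof}

\subsection{Differences of convex functions}

Theorem \ref{thm:dual} bounds both the smooth and the singular part of the second derivative of a semialgebraic function. This gives the following structural result.

\begin{theorem}\label{thm:dc}
Every Lipschitz semialgebraic function $h:\R^k\to\R$ is a difference of two Lipschitz convex functions. Every locally Lipschitz semialgebraic function on an open convex set is a difference of two convex functions.
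\end{theorem}

\begin{remark}[Nonconvex regularizers]
Theorem \ref{thm:dc} applies to the distance function of any nonempty semialgebraic model. It also applies to any Lipschitz gauge of a semialgebraic star body. In that case, passing to recession functions and adding a multiple of $|\cdot|$ to both terms writes the gauge as a difference of gauges of two convex bodies.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have shown that every algebraic model has a convex regularizer whose sample complexity is polynomial in the number of parameters and logarithmic in the degree, at all of its signals. In particular, the exponential lower bounds known for specific relaxations of low-rank tensors do not extend to all convex regularizers.

\paragraph{Limitations and future work:} Our bounds do not determine the dependence on $k$, which lies between $k\log d$ and $k^4\log(2k)+k^3\log d$. The upper bound is therefore informative only when the ambient dimension is large compared with $k^4$. Corollary \ref{cor:recovery} holds with high probability for each signal, and we do not prove that one matrix $A$ recovers all signals at once. Finally, the regularizer comes from a compactness argument, and we make no claim that it can be evaluated efficiently.

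\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries on semialgebraic geometry}

We use the following standard facts.

\begin{itemize}
\item[(F1)] Semialgebraic sets are closed under projections and Boolean operations, and semialgebraic relations admit semialgebraic selections. A semialgebraic function on an open set is analytic outside a closed semialgebraic set of lower dimension. In a semialgebraic family of sets, the number of connected components is uniformly bounded, and the relation of lying in the same component is semialgebraic \cite{BCR}.
\item[(F2)] A system of $N$ polynomial equations of degree at most $\Delta$ in $N$ variables has at most $\Delta^N$ nondegenerate solutions. Each $S\in\Sc_N(j,\Delta)$ lies in the zero set of a nonzero polynomial of degree at most $\Delta^N$. Both statements follow from B\'ezout's inequality \cite{Heintz}.
\item[(F3)] Any $s$ polynomials of degree at most $d$ in $\kappa$ variables realize at most $(Csd)^\kappa$ sign patterns in $\{-1,0,1\}^s$ \cite{Warren,PR}.
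\end{itemize}

We will also use two properties of the functionals $\Kc$ and $\Cc$. First, $\Sc_N(j,\Delta)$ is invariant under linear changes of coordinates. Rescaling the last coordinate shows that, if $\Cc\le L\|\ba\|$ holds on this class, then the same functional taken over sheets with $|\nabla h|\le\lambda$ is at most $\lambda L\|\ba\|$.

Second, for a surjective linear map $Q$, let $Q_*\ba:=((Q_*a_i,Q\xi_i))_i$, where $Q_*a_i$ is the density of the push-forward of $a_i\,\mathrm dx$. Then
\begin{equation}\label{eq:push}
\|Q_*\ba\|\le\|Q\|\,\|\ba\|,\qquad\text{and}\qquad\Kc(Q^{-1}S;\ba)\le\Kc(S;Q_*\ba)\ \ \text{if}\ QQ^T\succeq I .
\end{equation}
The first inequality follows from $Q_*(\partial_\xi a)=\partial_{Q\xi}Q_*a$. For the second, the coarea formula shows that $\Kc(S;Q_*\ba)$ equals the integral defining $\Kc(Q^{-1}S;\ba)$ with the additional weight $|Q^T\nu|\ge1$, where $\nu$ is the normal of $S$.

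\begin{lemma}\label{lem:slice}
Let $u$ be a locally $\lambda$-Lipschitz semialgebraic function on an open subset of $\R^e$, analytic outside a closed semialgebraic set $W$ of dimension at most $e-1$. For each $\xi\in\R^e$, in the sense of distributions,
\[
\partial_\xi^2u=\nabla^2u(\xi,\xi)\,\mathrm dx+\chi\,\ip{\nu}{\xi}^2\,\Hc^{e-1}|_W,\qquad|\chi|\le2\lambda .
\]
Where $\ip\nu\xi\ne0$, the number $\chi(x)|\ip\nu\xi|$ is the jump at $0$ of the derivative of $\tau\mapsto u(x+\tau\xi)$.
\end{lemma}

\begin{proof}
On each line parallel to $\xi$, the derivative of $u$ is bounded and, by (F1), has a uniformly bounded number of intervals of monotonicity. The second derivative is thus a measure of uniformly bounded mass, made up of its classical part and its jumps. Almost every such line meets $W$ in finitely many points, all smooth and transversal. Fubini's theorem and the area formula give the identity. At almost every point of $W$, the restriction $u|_W$ is differentiable. There the left and right derivatives of $u$ along $\xi$ each differ by at most $\lambda|\ip\nu\xi|$ from the derivative of $u|_W$ along $\xi-\ip\nu\xi\nu$. Hence $|\chi|\le2\lambda$.
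\end{proof}

\begin{lemma}\label{lem:duality}
Let $\Gamma(a,\xi)\ge0$ be positively homogeneous in $a$, and suppose that $\sum_i\Gamma(a_i,\xi_i)\le L\|\ba\|$ for all test families on $\R^e$. Then there is a convex $L$-Lipschitz function $\psi$ with $\int\psi\,\partial_\xi^2a\ge\Gamma(a,\xi)$ for all pairs $(a,\xi)$.
\end{lemma}

\begin{proof}
The $L$-Lipschitz functions vanishing at $0$ form a convex set, compact under locally uniform convergence. Fix finitely many pairs $(a_i,\xi_i)$. For each probability vector $(\lambda_i)$, the hypothesis applied to $((\lambda_ia_i,\xi_i))_i$ gives a $\psi$ in this set with $\sum_i\lambda_i\big(\int\psi\,\partial_{\xi_i}^2a_i-\Gamma(a_i,\xi_i)\big)\ge0$. By the minimax theorem \cite{Sion}, one $\psi$ satisfies the constraints of all these pairs. By compactness, one $\psi$ satisfies the constraints of all pairs. Its second directional derivatives are nonnegative distributions, so it is convex.
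\end{proof}

\begin{lemma}\label{lem:transversal}
Let $j\ge2$, let $Z$ be a semialgebraic analytic manifold of dimension $j-1$, and let $\pi:Z\to\R^j$ be a polynomial immersion. Suppose that a polynomial $P$ of degree at most $D$ vanishes on $\pi(Z)$, and that $P(t)\ne0$. Let $\delta\in(0,1)$ and let $v$ be uniform on the unit sphere. With probability at least $1-\delta$, every $z\in Z$ with $\pi(z)\in t+\R v$ has a unit normal $\nu(z)$ satisfying
\[
|\ip{\nu(z)}{v}|\ge c\,\delta/(\sqrt j\,D^5).
\]
\end{lemma}

\begin{proof}
Take $t=0$. We first work in a fixed plane through $0$. Let $\tilde P$ be the squarefree part of the restriction of $P$ to this plane. We may assume that it is nonconstant, since otherwise the plane misses $\pi(Z)$. Consider the lines of slope $\tau\in[-1,1]$ in orthonormal coordinates; the other lines are treated by exchanging the coordinates. Write
\[
\tilde P(x,\tau x)=\sum_{i=0}^Db_i(\tau)x^i,\qquad\deg b_i\le i,\qquad b_0\ne0 .
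\]
This polynomial is squarefree, because the substitution is invertible for $x\ne0$ and $b_0\neq0$. Its discriminant in $x$ and its nonzero coefficients $b_i$ have at most $3D^2$ complex zeros in total.

Suppose that $\tau_0\in[-1,1]$ is at distance at least $2\rho$ from these zeros, where $\rho\le1$. On the complex disc of radius $\rho$ about $\tau_0$, each root $x(\tau)$ is simple, holomorphic and nonzero. On this disc, $\log|b_i|$ oscillates by at most $D\log3$ for each nonzero $b_i$. At a root, the two largest terms $|b_ix^i|$ are within a factor $D$ of each other. Hence, for each $\tau$, there are $i<l$ with
\[
\Big|\log|x(\tau)|-\frac{\log|b_i(\tau)|-\log|b_l(\tau)|}{l-i}\Big|\le\log D .
\]
The range of $\log|x|$ on the disc is therefore an interval covered by at most $D^2$ intervals of length $5D$. The gradient estimate for harmonic functions gives $|x'/x|(\tau_0)\le CD^3/\rho$.

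Choose $\rho=c\delta/D^2$. For all lines through $0$ in the plane, apart from a fraction $\delta/2$, the curve $\{\tilde P=0\}$ meets the line transversally at smooth points. Near each such point it is a polar graph $r(\alpha)$, and $|r'/r|\le\lambda:=CD^5/\delta$ at the point. Let $v$ be the direction of such a line, and let $v'$ be a unit vector in the plane orthogonal to $v$. We claim that
\begin{equation}\label{eq:planar}
|\ip{\nu(z)}{v'}|\le\lambda|\ip{\nu(z)}{v}|\quad\text{whenever}\ \pi(z)\in\R v .
\end{equation}
This is trivial if both inner products vanish. Otherwise the local image of $Z$ meets the plane in a smooth curve. This curve must coincide with the polar graph near $\pi(z)$, which gives \eqref{eq:planar}.

Now let $(v,v')$ be a uniformly random orthonormal pair, so that \eqref{eq:planar} fails with probability at most $\delta/2$. Suppose that $v$ is such that some $z$ with $\pi(z)\in\R v$ has $|\ip{\nu(z)}{v}|<c/(\lambda\sqrt j)$. For small $c$, we have $|\ip{\nu(z)}{v'}|\ge c/\sqrt j$ with conditional probability at least $1/2$, and then \eqref{eq:planar} fails. Such $v$ therefore have probability at most $\delta$.
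\end{proof}

\subsection{Proofs for Section \ref{sec:kinks}}\label{app:kinks}

Fix $N\ge1$. Let $L(j,\Delta)\in[1,\infty]$ be the least constant for which both inequalities of Theorem \ref{thm:dual} hold on $\Sc_N(i,\Delta)$ for all $i\le j$. In this section,
\[
\Delta':=C_0N\Delta,\qquad L':=L(j-1,\Delta'),
\]
where $C_0$ is a large absolute constant, and $\alpha\lesssim\beta$ means $\alpha\le(N\Delta)^{CN}\beta$. By (F2), this notation absorbs the number of regular preimages of a point under any of the maps below. We use this whenever we pass from an integral over a patch to an integral over its image.

\paragraph{Local coordinates.} Let $j\ge1$ and $S=F(V)\in\Sc_N(j,\Delta)$. Write $F=(\pi,h)$, with $\pi$ taking values in $\R^j$, and let $J:=\det D(P_1,\dots,P_{N-j},\pi)$. On $V\cap\{J\ne0\}$, the functions $t=\pi(w)$ are local coordinates. All derivatives and integrals on this set are taken in these coordinates. By Cramer's rule, each $\partial/\partial t_i$ is a polynomial vector field of degree at most $N\Delta$ divided by $J$. Thus $J\nabla h$ and $J^3\nabla^2h$ are polynomials in $w$ of degree $O(N\Delta)$.

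\paragraph{Compact domains.} Suppose that $U\subseteq V$ is defined by at most three strict polynomial inequalities $q_i>0$ of degree $O(N\Delta)$, one of which is $J^2>0$. Let $q=\prod_iq_i$ and
\[
G_\epsilon:=\{w\in U:q(w)\ge\epsilon(1+|w|^2)^{1+\deg q}\}.
\]
These sets are compact, and their interiors in $V$ increase to $U$ as $\epsilon\downarrow0$. By Sard's theorem, for almost every $\epsilon$ the boundary of $G_\epsilon$ in $V$ is an open subset of a $(j-1)$-dimensional patch of degree $O(N\Delta)$. We call such a $G_\epsilon$ a \emph{domain} in $U$. By monotone convergence, it suffices to bound a nonnegative integral over $U$ uniformly over domains.

A \emph{lifted segment} is a path in $U$ that $\pi$ maps affinely onto a line segment. Let $G$ be a domain. Since $G$ is compact and $\pi$ is a local diffeomorphism, a lifted segment starting in $\inte G$, in any direction, can be continued until it reaches $\partial G$.

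\begin{lemma}\label{lem:curvature}
For $j\ge1$ and $S\in\Sc_N(j,\Delta)$, we have $\Cc(S;\ba)\lesssim L'\|\ba\|$.
\end{lemma}

\begin{proof}
For almost every $t$, distinct sheets at $t$ have distinct values and $t$ is a regular value of $\pi|_V$. Every sheet at such a $t$ is given by $h$ near some $w\in V$ with $J(w)\ne0$. Write $H=\nabla^2h$.

By polarization, every nonzero symmetric $H$ satisfies $|H(v_0,v_0)|\ge\|H\|_F/(2j)$ for some $v_0$ among the unit vectors $e_i$ and $(e_i+e_l)/\sqrt2$, $i\ne l$. It therefore suffices to fix $v_0$ and a domain $G$ in
\[
U:=\big\{J\ne0,\ |\nabla h|<2,\ |H(v_0,v_0)|>\|H\|_F/(4j)\big\},
\]
and to show that
\begin{equation}\label{eq:curv-goal}
\sum_i\int_Ga_i(t)\,|H(\xi_i,\xi_i)|\,\mathrm dt\lesssim L'\|\ba\| .
\end{equation}
Let $v$ be a unit vector with $|v-v_0|\le1/(16j)$. Then $|Hv|\le\|H\|_F<8j|H(v,v)|$ on $U$. Put $p:=\partial_vh\in(-2,2)$, so that $\nabla p=Hv\ne0$, and write
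\[
H=H^{\parallel}+H^{\perp},\qquad H^{\parallel}:=\frac{(Hv)(Hv)^T}{H(v,v)}.
\]

\emph{Step 1: the rank-one part.} We have $|H^\parallel(\xi,\xi)|\le8j\ip{\nabla p}{\xi}^2/|\nabla p|$. For each $\tau$, the level set $U\cap\{p=\tau\}$ is an open subset of a $(j-1)$-dimensional patch of degree $\Delta'$. Let $S_\tau\in\Sc_N(j-1,\Delta')$ be the image of this patch under $\pi$. By the coarea formula,
\begin{equation}\label{eq:rankone}
\sum_i\int_Ga_i\,|H^\parallel(\xi_i,\xi_i)|\,\mathrm dt\lesssim\int_{-2}^2\Kc(S_\tau;\ba)\,\mathrm d\tau\lesssim L'\|\ba\| .
\end{equation}
If $j=1$, then $H^\perp=0$ and we are done. Assume that $j\ge2$.

\emph{Step 2: transport of the Schur complement.} Write $t=t'+sv$ with $t'\in v^\perp$, and let $\xi'$ be the projection of $\xi$ onto $v^\perp$. Since $H^\perp v=0$, we have $H^\perp(\xi,\xi)=H^\perp(\xi',\xi')$. Locally, the level set $\{p=\tau\}$ is a graph $s=b(t',\tau)$, where $\ip{\nabla_{t'}b}{\xi'}=-H(v,\xi')/H(v,v)$. In particular, $|\nabla_{t'}b|\le8j$. The partial Legendre transform $h^*(t',\tau):=h(t',b(t',\tau))-\tau b(t',\tau)$ satisfies
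\[
\nabla^2_{t'}h^*=H^\perp|_{v^\perp},\qquad\partial_\tau h^*=-b .
\]
Along a lifted segment in direction $v$, the point $t'$ is fixed and $\tau=p$ is strictly monotone. Hence $\frac{\mathrm d}{\mathrm d\tau}H^\perp(\xi',\xi')=-\nabla_{t'}^2b(\xi',\xi')$ along it. Let $w\in\inte G$, and let $z\in\partial G$ be the first boundary point on the lifted segment from $w$ in direction $v$. Integrating gives
\begin{equation}\label{eq:transport}
|H_w^\perp(\xi,\xi)|\le|H_z^\perp(\xi',\xi')|+\Theta_1(t',\xi'),\qquad
\Theta_1(t',\xi'):=\int_{-2}^2\sum_b|\nabla^2b(t')(\xi',\xi')|\,\mathrm d\tau ,
\end{equation}
where the sum runs over the sheets $b$ of $S_\tau$ at $t'$ with $|\nabla b|\le8j$.

\emph{Step 3: the boundary term.} Let $\theta\in(0,1)$. Suppose that the normal of $\partial G$ at $z$, in the coordinates $t$, satisfies $|\ip{\nu(z)}{v}|\ge\theta$. Near $z$, the boundary is then a graph $s=\beta(t')$ with $\sqrt{1+|\nabla\beta|^2}\le1/\theta$ at $z$. Let $\hat h(t')$ and $\hat p(t')$ be the restrictions of $h$ and $p$ to this graph, and let $\hat\xi:=\xi'+\ip{\nabla\beta}{\xi'}v$. By the chain rule,
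\[
\nabla^2\hat h(\xi',\xi')=H(\hat\xi,\hat\xi)+p\,\nabla^2\beta(\xi',\xi')
=H^\perp(\xi',\xi')+\frac{\ip{\nabla\hat p}{\xi'}^2}{H(v,v)}+p\,\nabla^2\beta(\xi',\xi').
\]
At $z$ we also have $|\nabla\hat h|\le2/\theta$ and $|\nabla\hat p|\le|Hv|/\theta\le8j|H(v,v)|/\theta$. Therefore
\begin{equation}\label{eq:boundary}
|H_z^\perp(\xi',\xi')|\le|\nabla^2\hat h(\xi',\xi')|+2|\nabla^2\beta(\xi',\xi')|+\frac{8j}{\theta}\,\frac{\ip{\nabla\hat p}{\xi'}^2}{|\nabla\hat p|},
\end{equation}
where the last term is zero if $\nabla\hat p=0$. Let $\Theta_2(t',\xi')$ be the sum of the right side of \eqref{eq:boundary} over all $z\in\partial G$ above $t'$ with $|\ip{\nu(z)}{v}|\ge\theta$.

Both $\Theta_1$ and $\Theta_2$ depend only on $(t',\xi')$. Integrating them against $\ba$ is thus the same as integrating them against its push-forward to $v^\perp$, whose cost is at most $\|\ba\|$ by \eqref{eq:push}. The functions $b$, $\hat h$ and $\beta$ are sheets of sets in $\Sc_N(j-1,\Delta')$, with gradients at most $8j$, $2/\theta$ and $1/\theta$. The inductive bound on $\Cc$ applies to these terms. The regular parts of the level sets of $p$ on $\partial G$ lie in $(j-2)$-dimensional patches of degree $\Delta'$. The coarea formula and the inductive bound on $\Kc$ apply to the last term of \eqref{eq:boundary}, exactly as in Step 1. We obtain
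\begin{equation}\label{eq:theta}
\sum_i\int_Ga_i(t)\,(\Theta_1+\Theta_2)(t',\xi_i')\,\mathrm dt\lesssim\theta^{-1}L'\|\ba\| .
\end{equation}

\emph{Step 4: averaging over directions.} The cap $\{|v-v_0|\le1/(16j)\}$ has uniform probability at least $(33j)^{-j}$. Apply Lemma \ref{lem:transversal} to $\partial G$, with the polynomial from (F2) and with $\delta=\frac12(33j)^{-j}$. This gives $\theta$ with $\theta^{-1}\lesssim1$ such that, for almost every $w\in\inte G$, the hypothesis of Step 3 holds for at least half of the directions $v$ in the cap. For these directions, \eqref{eq:transport} and \eqref{eq:boundary} give
\[
|H_w(\xi,\xi)|\le|H_w^\parallel(\xi,\xi)|+(\Theta_1+\Theta_2)(t',\xi')\quad\text{for all}\ \xi .
\]
The left side does not depend on $v$, so it is at most twice the average of the right side over the cap. Now \eqref{eq:rankone} and \eqref{eq:theta} give \eqref{eq:curv-goal}.
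\end{proof}

\begin{lemma}\label{lem:kink}
For $j\ge1$ and $S\in\Sc_N(j,\Delta)$, we have $\Kc(S;\ba)\lesssim L'\|\ba\|$.
\end{lemma}

\begin{proof}
Put $\ell:=\sqrt{j+1}$. Almost every point of $S$ is the image of a point at which $F|_V$ is an immersion. There, some coordinate of the unit normal has absolute value at least $1/\ell$. After permuting coordinates, it suffices to bound $\Kc(F(\inte G);\ba)$ for a domain $G$ in
\[
U:=\{J\ne0,\ |\nabla h|<\ell\}.
\]
Choose weights $\omega_1,\dots,\omega_j\in[2\ell,3\ell]$, to be specified in Step 3, and set $|t|_\omega:=\sum_i\omega_i|t_i|$. For $w\in G$, define
\[
\bar h(w):=\min\big\{h(z)+|\pi(z)-\pi(w)|_\omega:\ z\in\partial G\ \text{is joined to $w$ by a lifted segment in $G$}\big\}.
\]
Constant paths are allowed. Set $\bar h:=h$ on $U\setminus G$.

\emph{Step 1: $\bar h$ is Lipschitz and semialgebraic.} A limit of lifted segments in $G$ is again a lifted segment, so the admissible pairs $(w,z)$ form a compact set. Hence the minimum exists and is lower semicontinuous on $G$. A pair is admissible exactly when $w$ and $z$ lie in the same component of $G\cap\pi^{-1}([\pi(w),\pi(z)])$, so $\bar h$ is semialgebraic by (F1).

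Along a lifted segment in $U$, the function $h$ changes by at most half of the $|\cdot|_\omega$-length. It follows that $\bar h=h$ on $\partial G$ and $\bar h>h$ on $\inte G$. By stopping a segment at its first boundary point, it also follows that
\begin{equation}\label{eq:upper}
\bar h(w)\le h(z)+|\pi(z)-\pi(w)|_\omega
\end{equation}
whenever $w\in G$ and $z\in\partial G$ are joined by a lifted segment in $U$.

Being joined in $U$ is an open condition on $(w,z)$. Thus \eqref{eq:upper} gives $\bar h(\tilde w)\le\bar h(w)+|\pi(\tilde w)-\pi(w)|_\omega$ for each $w\in G$ and all $\tilde w\in G$ near $w$. The same local bound holds when either point is outside $G$, since then $\bar h=h$ at both points. Together with lower semicontinuity, this shows that $\bar h$ is continuous on $U$, and then that it is locally $3(j+1)$-Lipschitz.

\emph{Step 2: the interior kinks of $\bar h$ are concave.} Let $w\in\inte G$, and let $z$ attain the minimum. Let $\sigma\in\{-1,0,1\}^j$ be the sign pattern of $\pi(z)-\pi(w)$, and let $I\ne\emptyset$ be its support. By \eqref{eq:upper}, the point $z$ locally minimizes $h+|\pi(\cdot)-\pi(w)|_\omega$ on $\partial G$. Let $\nu(z)$ be a normal of $\partial G$ in the coordinates $t$. First-order optimality gives a multiplier $\lambda$ with
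\begin{equation}\label{eq:lagrange}
\partial_ih(z)+\omega_i\sigma_i=\lambda\nu_i(z)\quad\text{for all}\ i\in I .
\end{equation}
Since $|\partial_ih|<\omega_i$, we have $\nu_i(z)\ne0$ for $i\in I$.

Put $l:=\min I$. By the implicit function theorem, for $\tilde w$ near $w$ there is $\tilde z\in\partial G$, depending analytically on $\tilde w$ and equal to $z$ at $w$, such that $\pi(\tilde z)-\pi(\tilde w)$ and $\pi(z)-\pi(w)$ differ only in coordinate $l$. That coordinate is nonzero, so $h(\tilde z)+|\pi(\tilde z)-\pi(\tilde w)|_\omega$ is analytic in $\tilde w$. By \eqref{eq:upper}, it touches $\bar h$ from above at $w$. Hence, along any line, the derivative of $\bar h$ can only jump downward in $\inte G$.

\emph{Step 3: the graph of $\bar h$ lies in cylinders.} By \eqref{eq:lagrange}, a minimizer with sign pattern $\sigma$ belongs to
\[
Z_\sigma:=\Big\{z\in\partial G:\ \nu_l\ne0,\ \ (\partial_lh+\omega_l\sigma_l)\frac{\nu_i}{\nu_l}-\partial_ih=\omega_i\sigma_i\ \text{for}\ i\in I\setminus\{l\}\Big\}.
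\]
The left sides involve no weight other than $\omega_l$. By the theorems of Sard and Fubini, we can choose $\omega$ so that these $|I|-1$ equations are regular on $\partial G$ for every $\sigma$. Take $\nu$ to be the gradient of the polynomial that defines $\partial G$, and clear denominators. Then $Z_\sigma$ is an open subset of a patch of dimension $j-|I|$ and degree $\Delta'$. Define
\[
Q_\sigma(t,s):=\Big(t_{I^c},\ s+\sum_{i\in I}\omega_i\sigma_it_i\Big),
\]
and let $S_\sigma\in\Sc_N(j-|I|,\Delta')$ be the image of that patch under $Q_\sigma\circ F$. Note that $Q_\sigma Q_\sigma^T\succeq I$ and $\|Q_\sigma\|\le Cj$.

If the minimizer $z$ for $w$ has sign pattern $\sigma$, then by the definition of $\bar h$,
\[
Q_\sigma\big(\pi(w),\bar h(w)\big)=Q_\sigma F(z)\in S_\sigma .
\]
So the graph $\bar S:=\{(\pi(w),\bar h(w)):w\in\inte G\}$ lies in $\bigcup_\sigma Q_\sigma^{-1}S_\sigma$. By (F1), one $\sigma$ can be used throughout a neighborhood of almost every $w$, and $\bar h$ is analytic there. Almost all fibers of $S_\sigma$ over $t_{I^c}$ are finite. Hence $\bar h+\sum_{i\in I}\omega_i\sigma_it_i$ is locally a function of $t_{I^c}$ alone, and it is a sheet of $S_\sigma$ with gradient at most $Cj$.

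Let $\xi_i'$ denote the first $j$ coordinates of $\xi_i$. We sum over the at most $3^j$ sign patterns and use \eqref{eq:push} and the definition of $L'$. This gives
\begin{equation}\label{eq:cylinders}
\Kc(\bar S;\ba)+\Kc\big(\pi(\partial G)\times\R;\ba\big)+\sum_i\int_{G\times\R}a_i\,|\nabla^2\bar h(\xi_i',\xi_i')|\,\mathrm dt\,\mathrm ds\lesssim L'\|\ba\| ,
\end{equation}
where we also used that $\pi(\partial G)$ is contained in a set in $\Sc_N(j-1,\Delta')$. Lemma \ref{lem:curvature}, applied to the push-forward of $\ba$ to $\R^j$, gives
\begin{equation}\label{eq:hpart}
\sum_i\int_{G\times\R}a_i\,|\nabla^2h(\xi_i',\xi_i')|\,\mathrm dt\,\mathrm ds\lesssim L'\|\ba\| .
\end{equation}

\emph{Step 4: the test function.} Define
\[
u(w,s):=\max(s,h(w))-\max(s,\bar h(w)),\qquad\Psi(t,s):=\sum_{w\in G,\ \pi(w)=t}u(w,s).
\]
The function $u$ is locally $Cj$-Lipschitz on $U\times\R$, and it vanishes for $w\notin\inte G$. Since $G$ is compact, near any point $\Psi$ is a sum of at most $\Delta^N$ local branches of $u$. Thus $\Psi$ is Lipschitz on all of $\R^{j+1}$ with constant $\lesssim1$, and
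\begin{equation}\label{eq:Psi}
\sum_i\int\Psi\,\partial_{\xi_i}^2a_i\lesssim\|\ba\| .
\end{equation}

We now apply Lemma \ref{lem:slice} to $u$ in local coordinates. The absolutely continuous part of $\partial_\xi^2u$ is supported on $G\times\R$, where it is at least $-|\nabla^2h(\xi',\xi')|-|\nabla^2\bar h(\xi',\xi')|$. Up to $\Hc^j$-null sets, the jumps lie on four disjoint sets.
\begin{itemize}
\item On $\{s=h(w),\ w\in\inte G\}$, we have $s<\bar h(w)$, and so $\chi=\sqrt{1+|\nabla h|^2}\ge1$.
\item Over the points of $\inte G$ at which $\bar h$ is not analytic, $\chi\ge0$ by Step 2.
\item On $\{s=\bar h(w),\ w\in\inte G\}$, we have $\chi\ge-Cj$.
\item On $\partial G\times\R$, we have $\chi\ge-Cj$.
\end{itemize}
Sum over the branches and over $i$. The first set contributes at least $\Kc(F(\inte G);\ba)$ to the left side of \eqref{eq:Psi}. By \eqref{eq:cylinders} and \eqref{eq:hpart}, the negative contributions have total size $\lesssim L'\|\ba\|$. Hence $\Kc(F(\inte G);\ba)\lesssim L'\|\ba\|$.
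\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
A set in $\Sc_N(0,\Delta)$ consists of at most $\Delta^N$ points of $\R$. Testing with the sum of the distances to these points gives $L(0,\Delta)\le\Delta^N$. Lemmas \ref{lem:curvature} and \ref{lem:kink} give
\[
L(j,\Delta)\le(N\Delta)^{CN}L(j-1,C_0N\Delta).
\]
For $j\le N$, it follows that
\[
\log L(j,\Delta)\le CN\sum_{i=0}^j\log\big(N(C_0N)^i\Delta\big)\le CN^2\big(N\log(2N)+\log\Delta\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kinks}]
There is nothing to prove if $r\le k$. Suppose that $r=k+1$, so that $S:=\Phi(\R^k)$ belongs to $\Sc_k(k,\max(d,2))$. By Theorem \ref{thm:dual} and Lemma \ref{lem:duality}, there is a convex $\psi$, with a Lipschitz constant of the required size, such that
\[
\partial_\xi^2\psi\ge2\ip\nu\xi^2\,\Hc^k|_S\quad\text{for all}\ \xi .
\]
Let $D\Phi(w)$ have rank $k$, and put $x=\Phi(w)$. A small neighborhood of $w$ is mapped onto an analytic hypersurface $S_0\subseteq S$. Let $\nu_0$ be its unit normal at $x$, and let $\varrho$ be the signed distance to $S_0$. Near $x$, the distribution $\partial_\xi^2|\varrho|$ equals $2\ip\nu\xi^2\Hc^k|_{S_0}$ plus a function bounded by a multiple of $|\xi|^2$. So $\psi-|\varrho|+\kappa|\cdot-x|^2$ is convex near $x$ for some finite $\kappa$. If $p$ is a subgradient of this function at $x$, then
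\[
\psi(y)\ge\psi(x)+\ip{p}{y-x}+|\ip{\nu_0}{y-x}|-O(|y-x|^2).
\]
Since $\psi$ is convex, this implies that $p\pm\nu_0\in\partial\psi(x)$.

For general $r$, apply this case to each set $I$ of $k+1$ coordinates of $\Phi$, obtaining $\psi_I$. Put $\psi(x):=\sqrt{k+1}\sum_I\psi_I(x_I)$, a sum of at most $r^{k+1}$ terms. At a point $w$ of rank $k$, choose a set $I_0$ of $k$ rows that maximizes the absolute value of the corresponding minor of $D\Phi(w)$. By Cramer's rule, the normal space has a basis
\[
n_i=e_i-\sum_{l\in I_0}b_{il}e_l\quad(i\notin I_0),\qquad|b_{il}|\le1 .
\]
The vector $n_i$ has length at most $\sqrt{k+1}$, and it is normal to the hypersurface associated with $I=I_0\cup\{i\}$. The subdifferential of the corresponding term of $\psi$ therefore contains a translate of $[-n_i,n_i]$. A normal vector $\zeta$ with $|\zeta|\le1$ equals $\sum_{i\notin I_0}\zeta_in_i$, with $|\zeta_i|\le1$. Adding the subdifferentials completes the proof.
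\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dc}]
We may assume that $h$ is $1$-Lipschitz. Its graph lies in the zero set of a nonzero squarefree polynomial $P$ on $\R^{k+1}$. By (F1), $h$ is analytic outside the zero set of a nonzero squarefree polynomial $P_0$ on $\R^k$. Put
\[
S:=\{P=0,\ \nabla P\ne0\},\qquad S_0:=\{P_0=0,\ \nabla P_0\ne0\}.
\]
Both sets are patches, so Theorem \ref{thm:dual} applies to them with $F$ the identity. The common zeros of a squarefree polynomial and its gradient have codimension at least two. Hence $h$ is a sheet of $S$ at almost every point, and $\{P_0=0\}\setminus S_0$ is $\Hc^{k-1}$-null. Lemma \ref{lem:slice} gives
\[
\Big|\int h\,\partial_\xi^2a\Big|\le\Gamma(a,\xi):=\Cc\big(S;(a,\xi)\big)+2\Kc\big(S_0;(a,\xi)\big).
\]
By Theorem \ref{thm:dual} and Lemma \ref{lem:duality}, there is a Lipschitz convex $\psi$ such that $\psi+h$ is convex. This proves the first statement.

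For the second, the restriction of $h$ to a closed ball extends to a Lipschitz semialgebraic function on $\R^k$, by infimal convolution with a multiple of $|\cdot|$. So $h$ is locally DC. A locally DC function on an open convex subset of $\R^k$ is DC \cite{Hartman}.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}\label{app:main}

Throughout this section, $R:=4\sqrt n$.

\begin{proof}[Proof of Proposition \ref{prop:shadow}]
Write $s(x):=\vol_k(P_{T_x}\Omega_x')$.

\emph{Step 1: projection to dimension $O(k)$.} Let $\kappa:=2k+1$ and $r:=2\kappa$, and let $B\in\R^{r\times n}$ be a standard Gaussian matrix. For $x\in X$, consider the cone
\[
Y_x:=\{\lambda(\Phi(w)-x)+\tau:\ \lambda\in\R,\ w\in\R^k,\ \tau\in T_x\}.
\]
The coordinates $z_i$ of its points are polynomials of degree at most $d+1$ in $\kappa$ variables. For a positive integer $E$, consider the polynomials $Ez_i-ez_l$, where $i,l\le n$ and $e$ is an integer with $|e|\le E$. By (F3), they realize at most $(Cn^2Ed)^\kappa$ sign patterns. Two nonzero vectors with the same pattern have a common coordinate $l$ of largest magnitude, with the same sign, and their ratios $z_i/z_l$ agree to within $1/E$. The unit vectors of $Y_x$ therefore have an $\epsilon$-net of at most this size, where $\epsilon:=2\sqrt n/E$.

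Let $b:=2\sqrt{rn}$. By Markov's inequality, $\|B\|\le b$ with probability at least $3/4$. For a unit vector $z$, the probability that $|Bz|\le2b\epsilon$ is at most $(2b\epsilon)^r$. A union bound over the net gives failure probability at most $(Cn^3db^2/E)^\kappa$, which is at most $1/4$ for $E=\lceil Ckn^4d\rceil$. Outside both failure events, $|Bz|\ge b\epsilon|z|$ on $Y_x$. Hence, for some $\Lambda\le(2knd)^C$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
|z|/\Lambda\le|Bz|\le\Lambda|z|\quad\text{for all}\ z\in Y_x .
\end{equation}
We fix a matrix $B$ for which the set $X_0$ of points satisfying \eqref{eq:good} has $\sum_{X_0}s(x)\ge\frac12\sum_Xs(x)$.

\emph{Step 2: disjoint sets in $\R^r$.} Let $\psi$ and $L$ be given by Theorem \ref{thm:kinks} for the map $B\Phi$, and let $x\in X_0$. By \eqref{eq:good}, the space $BT_x$ has dimension $k$. So there is $p_x$ with $|p_x|\le L$ such that, for all $y\in X$,
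\begin{equation}\label{eq:bregman}
\psi(By)-\psi(Bx)-\ip{p_x}{By-Bx}\ge\rho_{xy}:=\dist\big(B(y-x),BT_x\big).
\end{equation}
For $u\in\R^n$, let $\iota_x(u)$ be the vector in $BT_x$ with $\ip{\iota_x(u)}{B\tau}=\ip u\tau$ for all $\tau\in T_x$. By \eqref{eq:good},
\[
|\iota_x(u)|\le\Lambda|u|,\qquad\vol_k\big(\iota_x(\Omega_x')\big)\ge\Lambda^{-k}s(x).
\]
Given $y\in X$, choose $\tau\in T_x$ so that $B(y-x-\tau)$ is orthogonal to $BT_x$. Then $|y-x-\tau|\le\Lambda\rho_{xy}$ by \eqref{eq:good}. For $u\in\Omega_x'$, it follows that
\begin{equation}\label{eq:moved}
\ip{\iota_x(u)}{By-Bx}=\ip u\tau\le\phi(y)-\phi(x)+R\Lambda\rho_{xy}.
\end{equation}
Put $\lambda:=R\Lambda+1$ and $\tilde\phi:=\phi+\lambda\,\psi\circ B$, and define
\[
E_x:=\lambda p_x+\iota_x(\Omega_x')+\{\zeta\in(BT_x)^\perp:|\zeta|\le1\}\subseteq\R^r .
\]
By \eqref{eq:bregman} and \eqref{eq:moved}, every $v\in E_x$ satisfies $\ip{v}{By-Bx}\le\tilde\phi(y)-\tilde\phi(x)$ for all $y\in X$. For distinct $x,y\in X_0$, we have $Bx\ne By$ by \eqref{eq:good}, so $E_x\cap E_y$ lies in a hyperplane.

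\emph{Step 3: comparing volumes.} All the sets $E_x$ lie in the ball of radius $\lambda(L+1)$, and $\vol_r(E_x)\ge r^{-r}\Lambda^{-k}s(x)$. Therefore
\[
\sum_{x\in X}s(x)\le2\,r^r\Lambda^k\big(2\lambda(L+1)\big)^r .
\]
Since $r=4k+2$, the bounds on $L$ and $\Lambda$ give the result.
\end{proof}

\begin{lemma}\label{lem:lsc}
Let $\mathcal F$ be the set of convex $R$-Lipschitz functions on $\R^n$ that vanish at $0$, with the topology of locally uniform convergence. Then $\Wc(f,x)$ is convex in $f$ and jointly lower semicontinuous on $\mathcal F\times\R^n$.
\end{lemma}

\begin{proof}
A convex combination of subgradients is a subgradient of the corresponding combination of functions, which gives convexity. Suppose that $f_i\to f$ and $x_i\to x$. Any sequence $u_i\in\partial f_i(x_i)$ is bounded, and its limit points lie in $\partial f(x)$. So $\dist(g,\partial f(x))\le\liminf_i\dist(g,\partial f_i(x_i))$ for every $g$, and Fatou's lemma applies.
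\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first assume that all the $\Phi_i$ are immersions.

\emph{Step 1: a finitely supported prior.} Let $\mu$ be a probability measure with finite support $X\subseteq\bigcup_i\Phi_i(\R^k)$. By semi-discrete optimal transport \cite{Brenier,AHA}, there is $\phi:X\to\R$ with $\gamma(\Omega_x)=\mu(x)$ for all $x$. Indeed, one may minimize the differentiable convex function
\[
\phi\mapsto\E\max_{x\in X}\big(\ip gx-\phi(x)\big)+\sum_{x\in X}\mu(x)\phi(x),
\]
which is coercive modulo constants. Define
\[
f(z):=\max\{\phi(x)+\ip{u}{z-x}:\ x\in X,\ u\in\Omega_x'\}.
\]
This function is convex and $R$-Lipschitz. If $\Omega_x'\ne\emptyset$, then $f(x)=\phi(x)$ and $\Omega_x'\subseteq\partial f(x)$.

Assign each $x\in X$ to one map $\Phi_i$ and one preimage, which determines $T_x$. Proposition \ref{prop:shadow} applies to each of the $M$ parts of $X$, and removing points only enlarges the remaining cells. So $s(x):=\vol_k(P_{T_x}\Omega_x')$ satisfies $\sum_xs(x)\le M\Upsilon$. Call $x$ \emph{regular} if
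\[
\gamma(\Omega_x')\ge\mu(x)/2\quad\text{and}\quad s(x)\le nM\Upsilon\mu(x).
\]
Since $\Pr(|g|>R)\le1/n$, the other points have total mass at most $3/n$. At those points, $\Wc(f,x)\le\E(|g|+R)^2\le25n$.

Let $x$ be regular. For $p\in T_x$, let $K_p:=\{u\in T_x^\perp:p+u\in\Omega_x'\}$, and let $\gamma_\perp$ be the standard Gaussian measure on $T_x^\perp$. Then
\[
\frac{\mu(x)}2\le\gamma(\Omega_x')\le\int_{P_{T_x}\Omega_x'}e^{-|p|^2/2}\gamma_\perp(K_p)\,\mathrm dp ,
\]
so some $p$ has $e^{-|p|^2/2}\gamma_\perp(K_p)\ge1/(2nM\Upsilon)$. Talagrand's inequality \cite{Talagrand} states that $W_2^2(\rho,\gamma_\perp)\le2\,\mathrm{KL}(\rho\,\|\,\gamma_\perp)$ for every probability measure $\rho$. Taking $\rho$ to be $\gamma_\perp$ conditioned on $K_p$, we get
\[
\Wc(f,x)\le\E|P_{T_x}g-p|^2+\E\dist^2(P_{T_x^\perp}g,K_p)\le k+|p|^2+2\log\frac1{\gamma_\perp(K_p)}\le k+2\log(2nM\Upsilon).
\]
Consequently, $\sum_x\mu(x)\Wc(f,x)\le m_1:=k+2\log(2nM\Upsilon)+75$.

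\emph{Step 2: all signals.} After subtracting a constant, the function $f$ above belongs to the compact convex set $\mathcal F$. By Lemma \ref{lem:lsc} and the minimax theorem \cite{Sion}, for each finite $X$ there is $f\in\mathcal F$ with $\max_{x\in X}\Wc(f,x)\le m_1$. The sets $\{f\in\mathcal F:\Wc(f,x)\le m_1\}$ are closed, so by compactness one $f$ works for all $x\in\bigcup_i\Phi_i(\R^k)$. By lower semicontinuity, it works on the closure $\Sigma$.

\emph{Step 3: general maps.} For $\epsilon>0$, the maps $w\mapsto(\Phi_i(w),\epsilon w)\in\R^{n+k}$ are immersions of degree at most $d$. The resulting regularizers satisfy a common bound and have a common Lipschitz constant. Let $\tilde f$ be a limit point as $\epsilon\to0$. By Lemma \ref{lem:lsc}, the bound holds for $\tilde f$ on $\Sigma\times\{0\}$. Projecting a subgradient of $\tilde f$ onto $\R^n$ gives a subgradient of $f:=\tilde f(\cdot,0)$. Hence $\Wc(f,x)\le\Wc(\tilde f,(x,0))\le m_0$ for all $x\in\Sigma$.

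\emph{Step 4: the two refinements.} Suppose that $M=1$. The span $T$ of $\Sigma$ has dimension at most $(d+1)^k$, so $k\log\dim T$ is absorbed by the first two terms of $m_0$. (If $T=\{0\}$, take $f_T=0$ in what follows.) Let $f_T$ be a regularizer constructed within $T$, and put $f(x):=f_T(P_Tx)+R|P_{T^\perp}x|$. For $x\in\Sigma$, we have $\Wc(f,x)\le\Wc(f_T,x)+\E(|g|-R)_+^2\le\Wc(f_T,x)+1$.

Finally, suppose that $\Sigma$ is closed under multiplication by scalars. As $\lambda\to\infty$, the functions $f(\lambda\,\cdot)/\lambda$ converge locally uniformly to a sublinear function $f^\infty$. Their subdifferentials at $x$ are $\partial f(\lambda x)$, so $f^\infty$ satisfies the same bound on $\Sigma$ by lower semicontinuity. By convexity and the symmetry of $g$, so does the seminorm $\frac12(f^\infty(x)+f^\infty(-x))$. Adding $|x|$ gives a norm and increases $\sqrt{\Wc}$ by at most $1$.
\end{proof}

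\begin{proof}[Proof of Corollary \ref{cor:recovery}]
For (i), we follow \cite{CRPW}. Let $Y$ be the set of unit vectors $z/|z|$ with $z\ne0$ and $f(x+z)\le f(x)$. Each $v\in Y$ has $\ip uv\le0$ for all $u\in\partial f(x)$, so $\ip gv\le\dist(g,\partial f(x))$. The Gaussian width of $Y$ is thus at most $\sqrt{m_0}$. By Gordon's inequality \cite{Gordon} and Gaussian concentration, with probability at least $1-e^{-t^2/2}$,
\[
\inf_{v\in Y}|Av|\ge\sqrt{m-1}-\sqrt{m_0}-t .
\]
For $t=\sqrt m/5$, the right side is at least $\sqrt m/2$. Every feasible $\hat x$ with $f(\hat x)\le f(x)$ then satisfies $\frac{\sqrt m}2|\hat x-x|\le|A(\hat x-x)|\le2\eta$.

For (ii), we use a standard monotonicity argument \cite{OH,BT}. Let $z\in\Sigma$ and $u\in\partial f(z)$. Since $x+\sigma g-\hat x\in\sigma\partial f(\hat x)$, we have $\ip{x+\sigma g-\hat x-\sigma u}{\hat x-z}\ge0$. Expanding gives
\[
|\hat x-x|^2\le|z-x|^2-|\hat x-z|^2+2\sigma\ip{g-u}{\hat x-z}\le|z-x|^2+\sigma^2|g-u|^2 .
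\]
Minimize over $u$, take expectations, and minimize over $z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $s:=\lfloor\log_2(d+1)\rfloor$. Lagrange interpolation gives a polynomial curve $\R\to\R^s$ of degree at most $2^s-1\le d$ that passes through every point of $\{-1,1\}^s$. Let $\Phi$ be the product of $k$ such curves, so that its range contains $\{-1,1\}^n$.

Given $f$, let $x$ be a vertex of the cube at which $f$ is largest. By convexity, $f\le f(x)$ on the whole cube. Unique recovery therefore fails whenever $\ker A$ contains a nonzero vector pointing from $x$ into the cube. This happens exactly when $0$ lies in the convex hull of the vectors $x_iAe_i$, $i\le n$, which are independent standard Gaussian vectors in $\R^m$. By Wendel's theorem \cite{Wendel}, the complementary event has probability $2^{1-n}\sum_{i<m}\binom{n-1}{i}$. This is at most $1/2$ when $m\le n/2$.
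\end{proof}

\end{document}
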